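# When Timestamps Identify a Workflow with Duplicate Tasks and Cycles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many business processes the same task appears at several places, and the log does not say which place produced which record. The order of the records then cannot separate concurrency from choice. We determine what one completion time per record adds.

In our model a task starts when its prerequisites finish and takes an independent random time whose law depends on its name. Routing does not depend on these times, and records are lost at known rates. The duration densities are unknown. We assume that near zero they are smooth and agree on no interval with an exponential polynomial, as is true of lognormal densities, for example.

We prove that two terminating workflows then have the same log distribution exactly when their duration laws agree and their distributions over partially ordered runs differ by a linear combination of explicit four-term relations. Among nested workflows no ambiguity remains, whatever their duplicate tasks, cycles and hidden choices, and there is a consistent estimator. If each place has its own unknown lognormal duration, nested workflows are identifiable even with all task names erased. For analytic densities our condition is also necessary for the four-term characterization, which fails for every phase-type law. We do not claim a polynomial-time algorithm.

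**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and Statistics

**General Terms:** Theory, Algorithms

**Keywords:** Workflow mining, identifiability, duplicate tasks, series-parallel orders

## 1. MOTIVATION

An insurer may perform a task called *review* when a claim arrives, in each of two parallel assessments, and again after every appeal. The log shows the same word each time. An analyst who wants to predict the effect of speeding up one assessment must know which reviews wait for which.

Silva, Zhang and Shanahan [17] treated workflow mining as a question of statistical identifiability. They proved that an acyclic workflow with nested threads and distinct task names is determined by an ordering oracle and an independence oracle. They left open cycles, consistency, and the problem of finding conditions under which tasks that occur in several parts of a workflow can be identified.

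The last problem has no general solution from the order of events. Once duplicates are allowed, every distribution of sequences is generated by a workflow with no concurrency at all [11]. Logs also contain the *values* of the timestamps, and these carry a trace of what each task waited for. The difficulty is that an event depends only on the last of its prerequisites to finish. That prerequisite is not recorded, and it changes from case to case. Different cases also follow different unobserved routes.

In this paper we describe exactly what these values determine, under the timing model and the condition on durations given in Section 2. One ambiguity survives in general workflows, and the nesting of threads removes it. Section 3 states the results and a recovery procedure. Section 4 shows what happens when assumptions are dropped, and Section 5 discusses related work. The main proofs are in Appendix A.

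## 2. APPROACH

We first describe a workflow by its runs. We then add time and noise, and end with the condition on durations that takes the place of faithfulness.

### 2.1 WORKFLOWS AND RUNS

Fix a finite set $\Sigma$ of task names. A *run* is a finite partially ordered set of *occurrences*, each with a name $\ell(v)\in\Sigma$. We read $u<v$ as "$u$ is a prerequisite of $v$". Names may repeat, even among concurrent occurrences. Isomorphic runs are regarded as equal.

A *workflow* is a probability distribution $\pi$ on runs, and $\pi_n$ is its restriction to runs with $n$ occurrences. A workflow graph that terminates with probability one defines such a distribution: resolve its choices, unroll its cycles, and keep the tasks that were executed. Choices may be hidden and arbitrarily dependent on one another, and threads may abort. Hidden split and join nodes take no time and are omitted from the run.

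Our target is $\pi$. Two graphs with the same $\pi$, such as a loop and a partial unrolling of it, describe the same behavior. If there are no choices, $\pi$ is a single run, which is the precedence order of the graph itself.

We write $P\parallel Q$ for the disjoint union of two runs. We write $P;Q$ for the union in which all of $P$ precedes all of $Q$. Two classes of runs will matter:

- A run is *nested* (series-parallel) if it is empty or can be built from single occurrences by these two operations. Deleting occurrences from a nested run leaves a nested run. A workflow is nested if all its runs of positive probability are. This covers graphs whose splits and joins form nested blocks, with or without cycles.
- A run is an *interval order* if the prerequisite sets $\{u:u<v\}$ are totally ordered by inclusion.

### 2.2 TEMPORAL INFORMATION

A *timed workflow* $(\pi,F)$ also assigns to each name $a$ a probability law $F_a$ on $[0,\infty)$. To generate a case, draw a run from $\pi$, and then draw independent durations $D_v\sim F_{\ell(v)}$. The completion times, measured from the opening of the case, are

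$$T_v=D_v+\max\{T_u:u<v\},\qquad \max\emptyset=0. \tag{1}$$

Thus $D_v$ includes both waiting and service.

### 2.3 HIDDEN VARIABLES AND NOISE

The run and the durations are hidden. Each occurrence $v$ leaves the record $(\ell(v),T_v)$ independently with probability $\eta_{\ell(v)}\in(0,1]$. This is the one-sided noise of [17]. Unless we say otherwise, the rates $\eta_a$ are known, so workflows under comparison share them.

A *case* is the resulting multiset of records, and the *case law* is its distribution. The *lossless* case law is the one obtained when all $\eta_a=1$.

### 2.4 ADMISSIBLE DURATIONS

An *exponential polynomial* is a finite sum of terms $cx^ke^{\lambda x}$, with $c,\lambda$ complex and $k$ a nonnegative integer. The zero function is included. These are the solutions of homogeneous linear differential equations with constant coefficients.

A family $\mathcal F$ of probability densities on $(0,\infty)$ is *admissible* if there is a $\delta>0$ such that:

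1. every member is infinitely differentiable on $(0,\delta)$;
2. no nontrivial finite linear combination of distinct members agrees with an exponential polynomial on an open subinterval of $(0,\delta)$.

A single density $f$ is admissible if $\{f\}$ is. Nothing is required of it beyond $\delta$.

A density that is analytic on $(0,\infty)$ is admissible unless it is an exponential polynomial. The exceptions are the matrix-exponential densities, which include the phase-type ones. Lognormal densities, Weibull densities of shape other than 1, and gamma densities of non-integer shape are each admissible.

Moreover, all lognormal densities and all Weibull densities of shape other than 1 together form one admissible family. They are analytic, and the ratio of any two tends to $0$ or $\infty$ as $x\to\infty$. A nontrivial combination is therefore asymptotic to a nonzero multiple of one member. It tends to zero either more slowly than every exponential or faster than every exponential. No nonzero exponential polynomial does either.

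## 3. LEARNING TIMED WORKFLOWS

Let $y,z$ be occurrences of a run $P$ with prerequisite sets $A,B$, neither of which contains the other. Form $P_y$ by making $y$ also wait for $B$. Form $P_z$ by making $z$ also wait for $A$. Form $P_{yz}$ by doing both. In each case take the transitive closure. We call the formal combination

$$P+P_{yz}-P_y-P_z \tag{2}$$

an *exchange*. Exchanges are invisible in the log, because whichever of $A$ and $B$ finishes later, one of the two modifications has no effect. Our first theorem says that nothing else is invisible.

**THEOREM 1.** *Let $(\pi,F)$ be a timed workflow in which each $F_a$ has an admissible density. Let $(\pi',F')$ be any timed workflow with the same recording rates. The two have the same case law if and only if*

*(i) $F'_a=F_a$ for every name $a$ used by $\pi$, and*

*(ii) for every $n$, $\pi_n-\pi'_n$ is a linear combination of exchanges.*

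*Modulo exchanges, $\pi_n$ equals a unique signed combination of interval orders.*

The densities of different names may coincide, and no condition is placed on $F'$. The combination of interval orders is a normal form for what the log reveals about $\pi_n$.

Exchanges do apply to nested runs. Nevertheless, no combination of them connects two different nested workflows.

**THEOREM 2.** *Under the hypotheses of Theorem 1, suppose that $\pi$ and $\pi'$ are nested and that the case laws agree. Then $\pi'=\pi$, and $F'_a=F_a$ for every name used by $\pi$.*

A task may also behave differently in different contexts. Given a family $\mathcal F$, let a *role* be a pair $(a,f)\in\Sigma\times\mathcal F$. A *workflow with roles* is a distribution on runs labeled by a finite set of roles. An occurrence with role $(a,f)$ has duration density $f$, and its record shows only the name $a$. The roles and their number are unknown.

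**THEOREM 3.** *Let $\mathcal F$ be an admissible family, such as the family of all lognormal densities. If two nested workflows with roles over $\mathcal F$ have the same recording rates and the same case law, then they have the same distribution on role-labeled runs.*

Theorem 3 allows $|\Sigma|=1$. A case is then just a set of times.

### 3.1 MAIN ALGORITHM

Assume for now that the case law of a workflow as in Theorem 2 is available exactly.

A *schedule* of a run is a list $v_1,\dots,v_n$ of its occurrences in which prerequisites come first. The *trigger* of $v_i$ is its last-listed prerequisite. Let $p(i)$ be the position of the trigger, with $p(i)=0$ if there is none. The *pattern* of the schedule is $(\mathbf a,p)$, where $a_i=\ell(v_i)$. Let $S(P;\mathbf a,p)$ count the schedules of $P$ with this pattern.

Write $f_a$ for the density of $F_a$. By (1), the vector $(T_v)$ has density $\prod_v f_{\ell(v)}(t_v-\max_{u<v}t_u)$. We sum over runs and over the ways of sorting their occurrences. In the lossless case law, the names $\mathbf a$ at times $0=t_0<t_1<\dots<t_n$ then have density

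$$\sum_p c(\mathbf a,p)\prod_{i=1}^n f_{a_i}(t_i-t_{p(i)}),\qquad c(\mathbf a,p)=\sum_P\pi(P)\,S(P;\mathbf a,p). \tag{3}$$

Here $p$ ranges over the maps with $0\le p(i)<i$. The procedure in Figure 1 recovers the densities, then the coefficients $c$, and then $\pi$.

> **Algorithm** *LearnTimedWorkflow*
>
> Input: the case law, the rates $\eta_a$, and a size $n$
>
> Output: the laws $F_a$ of the names in use, and $\pi_n$
>
> 1. Recover the lossless case law (Lemma 1).
> 2. Recover each $F_a$ (Lemma 2).
> 3. Solve (3) for the coefficients $c(\mathbf a,p)$ (Lemma 4).
> 4. Take the nested runs $P$ of size $n$ in order of increasing rank. With $\kappa_P$ the canonical pattern of $P$, set
> $$\pi(P)=\frac{c(\kappa_P)-\sum_{Q\text{ of lower rank}}\pi(Q)\,S(Q;\kappa_P)}{S(P;\kappa_P)}.$$

**Figure 1: Recovering a nested workflow from its exact case law.**

### 3.2 ALGORITHM DETAILS

We now define the ranks and canonical patterns used in Step 4.

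The *components* of a run are those of the graph that joins comparable occurrences. A *cut* is a nonempty proper subset all of whose members precede all other occurrences. A nested run with at least two occurrences is either disconnected or has a cut. Its *parts* are its components in the first case. In the second case they are the blocks into which its cuts divide it. Each block is a single occurrence or is disconnected.

The *canonical schedule* of a nested run is defined recursively.

- A single occurrence has only one schedule.
- If the blocks are $P_1;\dots;P_k$, concatenate their canonical schedules.
- If the components are $P_1,\dots,P_k$ with $k\ge2$, order them so that $|P_1|\le\dots\le|P_k|$, breaking ties in a fixed way. Write the canonical schedule of $P_i$ as $\mathbf u_ix_i$, where $x_i$ is its last entry. Use the schedule
$$\mathbf u_1\mathbf u_2\cdots\mathbf u_k\,x_1x_2\cdots x_k.$$

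Thus short threads go first, but each thread holds back its final task. The *canonical pattern* $\kappa_P$ is the pattern of this schedule.

*Ranks* are defined by induction on size. Runs of size one are ordered arbitrarily. Nested runs of size $n\ge2$ are sorted in increasing order by the following keys, with remaining ties broken arbitrarily:

1. the nondecreasing list of component sizes, compared lexicographically;
2. the number of cuts;
3. the sum of the ranks of the parts.

The rank of a run is its position among the nested runs of its size. Lemma 7 shows that no nested run of higher rank than $P$ can produce $\kappa_P$. This justifies Step 4. A small example is given in Appendix B.

### 3.3 FINITE AND INCOMPLETE LOGS

Suppose we observe $m$ independent cases. List all nested timed workflows in which $\pi$ and every $F_a$ have finite support, with rational probabilities and rational durations. Among the first $m$ of them, let $(\hat\pi^m,\hat F^m)$ be the first whose case law is closest to the empirical distribution in the Prokhorov metric.

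**THEOREM 4.** *Suppose that $\pi$ is nested, each $F_a$ has an admissible density, and the recording rates are known. Then, almost surely, $\hat\pi^m\to\pi$ in total variation, and $\hat F^m_a\to F_a$ weakly for every name used by $\pi$.*

No bound on the length of a run or on the number of duplicates is needed. The estimator is an exhaustive search, and we give no convergence rate.

Two requirements on the log can be relaxed. The first is knowledge of the recording rates.

**COROLLARY 1.** *Consider nested timed workflows with admissible densities, runs of bounded size, and unknown rates $\eta_a>0$. The case law determines $F_a$ for every name in use. It also determines the maximal multisets of names among the runs, and the conditional distribution of the run given each of these multisets.*

The second is the presence of case identifiers.

**COROLLARY 2.** *Suppose that independent cases open at the points of a homogeneous Poisson process, that every opening is logged under a reserved name, and that runs have finite mean size. Then the law of the merged stream of names and times, without case identifiers, determines the case law. Hence Theorems 1–3 apply to such streams.*

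## 4. LIMITS OF IDENTIFIABILITY

**Without nesting.** Apply (2) to $P=(a;y)\parallel(b;z)$. Then $P_{yz}=(a\parallel b);(y\parallel z)$, while $P_y$ and $P_z$ have the shape of the letter N. By Lemma 5, a fair choice between $P$ and $P_{yz}$ has the same case law as a fair choice between $P_y$ and $P_z$. This holds for all durations. The proof of that lemma shows that logging start times as well would not help.

Every run that is not nested contains an induced N [19]. So Theorem 2 extends to no larger class of run shapes that is closed under deleting occurrences.

**With matrix-exponential durations.** For analytic densities, admissibility is exactly the condition that Theorem 1 needs.

**PROPOSITION 1.** *Suppose $f_a$ is an exponential polynomial on $(0,\infty)$. Then there are two workflows on the single name $a$ that have the same case law and whose difference is not a combination of exchanges.*

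**Proof.** For some $r$ we can write $f_a(t-s)=\sum_{l=1}^r\chi_l(t)\phi_l(s)$. Expand a product in (3). Each term is a product $\prod_i\chi_{l_i}(t_i)$ times a monomial of degree $n$ in the $rn$ quantities $\phi_l(t_j)$, $0\le j<n$. Hence the case laws of the runs of size $n$ span a space of dimension at most $r^n2^{(r+1)n}$.

Let $n=3k$, and let $\sigma$ be a permutation of $\{1,\dots,k\}$. Take the points $1,\dots,2k$ and the intervals $[i,k+\sigma(i)]$, ordered by "lies strictly to the left of". This is an interval order. Together with the subset of its elements that are points, it determines $\sigma$. So there are at least $k!/8^k$ interval orders of size $3k$, and for large $k$ their laws are linearly dependent.

The coefficients of a dependence sum to zero, since each law has mass one. Normalizing the positive and negative parts gives two different workflows with the same case law. By the uniqueness of the normal form in Theorem 1, which is a statement about runs alone, their difference is not a combination of exchanges. □

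**With exponential or uniform durations.** Here even Theorem 2 fails. Table 1 lists the patterns of three nested runs on one name.

| Run | Maps $p$ of its schedules |
|---|---|
| $R_1=a\parallel(a;a;a)$ | $0023,\ 0013,\ 0102,\ 0120$, once each |
| $R_2=(a;a)\parallel(a;a)$ | $0103,\ 0012,\ 0021$, twice each |
| $R_3=(a\parallel a);a;a$ | $0023$, twice |

**Table 1: Each map is written as $p(1)p(2)p(3)p(4)$.**

With exponential durations, the product in (3) depends only on the multiset of values of $p$. The table then shows that $R_1$ has the same case law as a fair choice between $R_2$ and $R_3$.

With durations uniform on $(0,1)$, the product depends on the times only through $q(i)=\min\{j:t_i-t_j<1\}$. The sequence $q$ is nondecreasing, and the product vanishes unless $q(i)<i$ for all $i$. For $n=4$ there are 14 such sequences, but there are 15 nested runs. So the laws of these runs are linearly dependent, and two different nested workflows again share a case law.

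**With cycles and unknown rates.** Let a loop repeat $a$, continuing each time with probability $q\in(0,1)$, and let $\eta_a=\eta<1$. Its log is the lossless log of another loop. That loop continues with probability $q\eta/(1-q+q\eta)$, and its duration is the sum of a geometric number of the original durations. So the bound on run size in Corollary 1 cannot be dropped.

## 5. RELATED WORK

Herbst and Karagiannis [8] and Lu et al. [14] give heuristics for discovering duplicate tasks. The identifiability theorem of [17] and the rediscovery guarantee of the Inductive Miner [12] assume distinct names. Unlike ours, those two results need no model of durations and come with efficient algorithms. Other miners read concurrency from pairs of start and completion events [13], or take partial orders as input [10].

The closest recent work is by Lee, Tiňo and Styles [11]. They also represent a process as a distribution over labeled partial orders, a view that goes back to Mannila and Meek [15]. They describe exactly which differences are invisible in sequence data, and they point to start and end times as a remedy. Theorem 1 is the corresponding description for completion times under model (1), with unknown duration laws. For a single order with distinct names and exponential delays, (1) is the continuous-time conjunctive Bayesian network [2]. We know of no earlier identifiability theorem for arbitrary mixtures of nested runs with repeated names.

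Several of our ideas have precedents.

- The reduction of mixture identifiability to linear independence is classical [20].
- Lemma 3 is a local variant of the fact that finite-dimensional translation-invariant spaces consist of exponential polynomials [1]. Excluding these functions plays a part similar to excluding Gaussians in linear causal discovery [16].
- Interval orders are the standard model of an observation of a concurrent system [9].
- Gischer [7], Tschantz [18], and Bloom and Ésik [3] studied how to separate series-parallel orders by substituting languages for their labels. Lemma 7 is in that spirit. However, we cannot mark occurrences, and we need linear independence rather than pairwise separation.
- Féray [6] describes the kernel of a different linear map on partial orders by inclusion–exclusion relations.

## 6. CONCLUSION

Under independent admissible durations and known recording rates, completion times determine the run distribution of a workflow up to exchanges. Within the class of nested workflows they determine it completely. In this timing model, that answers the questions of [17] about duplicate tasks, cycles and consistency. It also gives the nesting constraint a statistical justification.

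We have not settled whether Theorem 2 holds for Erlang durations of order at least two. It also remains to find classes of workflows with duplicates that can be learned efficiently from timestamps, and to treat durations that are coupled through shared resources.

## APPENDIX

## A. PROOFS

We need seven lemmas. The first two remove the noise and recover the durations.

**LEMMA 1.** *The case law and the rates $\eta_a$ determine the lossless case law.*

**Proof.** Fix a measurable $h:\Sigma\times[0,\infty)\to[0,1]$. Let

$$G(\zeta)=\mathbb E\prod\bigl(1-\zeta h(a,t)\bigr),$$

with the product over the records of a lossless case. If $|\zeta-1|\le1$, each factor equals $(1-h)+h(1-\zeta)$ and has modulus at most one. Splitting by the number of records writes $G$ as a uniformly convergent series of polynomials. So $G$ is analytic on the disc $|\zeta-1|<1$.

For $0<\zeta\le\min_a\eta_a$, the value $G(\zeta)$ equals the expectation of $\prod(1-\zeta h(a,t)/\eta_a)$ over the records that are kept. The case law therefore determines $G$ on this segment, and hence it determines $G(1)$. As $h$ varies, $G(1)$ is the probability generating functional of the lossless case, which determines its law [4]. □

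**LEMMA 2.** *Under the hypotheses of Theorem 1, suppose the lossless case laws agree. Then the two workflows use the same names, and $F'_a=F_a$ for each of these names.*

**Proof.** The names in use can be read from the law. An admissible density vanishes on no subinterval of $(0,\delta)$. So the common law has two properties:

- all times in a case are almost surely positive and distinct;
- for every $\varepsilon>0$, each name in use appears before time $\varepsilon$ with positive probability.

By (1), the first property forces durations in *both* workflows to be almost surely positive. Since $D_v\le T_v$, the second forces them to be arbitrarily small with positive probability. The rest of the argument uses only these facts, so it applies to either workflow.

Fix a name $a$ in use. Let $k$ be the least integer such that, with positive probability, the $k$th record from the end has name $a$. This number depends only on the law. Consider an occurrence $v$ named $a$ in a run $P$ of positive probability, and put $U(v)=\{u:u\ge v\}$.

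Choose $\varepsilon>0$ with $\Pr(D_v>\varepsilon)>0$. With positive probability, $D_v>\varepsilon$ and everything outside $U(v)$ finishes by time $\varepsilon$. Then $v$ is in position $|U(v)|$ from the end. Hence $|U(v)|\ge k$. Conversely, whenever $v$ is $k$th from the end, $U(v)$ lies among the last $k$ occurrences, so it consists of exactly those.

For $x>\varepsilon$, let $H(\varepsilon,x)$ be the probability that the $k$th record from the end has name $a$ and time greater than $x$, while all earlier records have time at most $\varepsilon$. By the last paragraph, this event is the disjoint union, over the pairs $(P,v)$ with $\ell(v)=a$ and $|U(v)|=k$, of the events

$$\{\text{the run is }P,\quad T_u\le\varepsilon\text{ for all }u\notin U(v),\quad T_v>x\}.$$

Given $P$, the duration $D_v$ is independent of the times outside $U(v)$. When those times are at most $\varepsilon$, we have $D_v\le T_v\le D_v+\varepsilon$. Writing $\bar F(x)=F_a((x,\infty))$, we obtain

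$$b_\varepsilon\bar F(x)\le H(\varepsilon,x)\le b_\varepsilon\bar F(x-\varepsilon),$$

where

$$b_\varepsilon=\sum_{(P,v)}\pi(P)\Pr\bigl(T_u\le\varepsilon\text{ for all }u\notin U(v)\mid P\bigr)>0.$$

For small $\varepsilon$, the left inequality shows that $b_\varepsilon$ is finite. Hence, at continuity points $x,x_0>0$ with $\bar F(x_0)>0$,

$$\lim_{\varepsilon\downarrow0}\frac{H(\varepsilon,x)}{H(\varepsilon,x_0)}=\frac{\bar F(x)}{\bar F(x_0)}.$$

The left side depends only on the law. Letting $x_0\downarrow0$ through continuity points common to both workflows gives $F_a=F'_a$. □

The next two lemmas show that the coefficients in (3) are unique.

**LEMMA 3.** *Let $V$ be the span of a finite admissible family. Let $I,J$ be open intervals with $I-J\subseteq(0,\delta)$, and let $W$ be a finite-dimensional space of smooth functions on $I$. Then there is an $s\in J$ such that $g(\cdot-s)|_I\notin W$ for every nonzero $g\in V$.*

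**Proof.** Suppose not. Then for every $s\in J$, the linear map

$$M_s(g,h)=g(\cdot-s)|_I-h$$

on $V\oplus W$ has a nonzero kernel.

We first choose kernel elements smoothly in $s$. Take a point of $J$ where the rank of $M_s$ is maximal. Take finitely many points of $I$ such that evaluation at them preserves this rank. For nearby $s$, the evaluated map is a matrix that is smooth in $s$, has constant rank, and has the same kernel as $M_s$. After shrinking $J$, we therefore have smooth curves $g_s\in V$ and $h_s\in W$, never both zero, with

$$g_s(x-s)=h_s(x)\qquad(x\in I,\ s\in J). \tag{4}$$

No nonzero member of $V$ vanishes on a subinterval of $(0,\delta)$. So both $g_s$ and $h_s$ are nonzero.

Let $k\ge1$ be the largest integer such that $h_s,\partial_sh_s,\dots,\partial_s^{k-1}h_s$ are linearly independent for some $s$. Shrink $J$ so that they are independent throughout. Then $\partial_s^kh_s$ is a combination of them with smooth coefficients. If a linear functional on $W$ annihilates these $k$ vectors at one $s$, it does so at every $s$, by uniqueness for linear differential equations. So their span does not depend on $s$.

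Fix $s_0\in J$. For every $s$, the function $h_{s_0}$ is a combination of the $\partial_s^ih_s$ with $i<k$. Let $V^+$ be the finite-dimensional space of functions on $(0,\delta)$ spanned by the members of $V$ and their derivatives of order less than $k$. Differentiating (4) in $s$ shows that, for every $s$, the function $h_{s_0}(\cdot+s)$ agrees on $I-s$ with a member of $V^+$.

Choose an open interval $I'$ whose closure lies in $I-s_0$. For $s$ near $s_0$, the restriction of $h_{s_0}(\cdot+s)$ to $I'$ lies in $V^+|_{I'}$. A finite-dimensional space of functions is closed under pointwise limits. So all derivatives in $s$ at $s_0$ lie in $V^+|_{I'}$ as well. By (4), these derivatives are the restrictions of $g_{s_0},g'_{s_0},g''_{s_0},\dots$, which must therefore be linearly dependent. Thus $g_{s_0}$ agrees with an exponential polynomial on $I'$, contrary to admissibility. □

**LEMMA 4.** *Let $\mathcal F_1,\dots,\mathcal F_n$ be finite admissible families, and take a $\delta$ that serves for all of them. Put $t_0=0$. The functions*

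$$\prod_{i=1}^n g_i(t_i-t_{p(i)}),\qquad g_i\in\mathcal F_i,\quad 0\le p(i)<i,$$

*are linearly independent on every nonempty open subset of $\Delta_n=\{0<t_1<\dots<t_n<\delta\}$.*

**Proof.** We use induction on $n$. The case $n=1$ follows from admissibility. Suppose a linear combination vanishes on an open box $I_1\times\dots\times I_n\subseteq\Delta_n$.

Put $s_0=0$. For $j=1,\dots,n-1$ in turn, choose $s_j\in I_j$ by Lemma 3. Here $V$ is the span of $\mathcal F_n$, $I=I_n$, and $W$ is spanned by the functions $g(\cdot-s_l)$ with $g\in\mathcal F_n$ and $l<j$. Then the functions $g(\cdot-s_j)$, for $g\in\mathcal F_n$ and $0\le j<n$, are linearly independent on $I_n$.

This independence is witnessed by a nonzero determinant of point evaluations. It therefore persists when $(s_1,\dots,s_{n-1})$ is replaced by any nearby $(t_1,\dots,t_{n-1})$.

Regard the vanishing combination as a function of $t_n$. The coefficient of each $g(t_n-t_j)$ must vanish on an open subset of $\Delta_{n-1}$. Each such coefficient is a combination of products with $n-1$ factors, and the inductive hypothesis finishes the proof. □

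The remaining lemmas concern the structure of runs. Write $L(P)$ for the lossless case law of a run $P$, and extend $L$ linearly.

**LEMMA 5.** *For any duration laws, $L$ vanishes on exchanges. Modulo exchanges, every run is a linear combination of interval orders with the same multiset of names.*

**Proof.** Use the notation of (2). If $y\in B$, then $A\subseteq B$, which is excluded. So $y\notin A\cup B$, and likewise $z\notin A\cup B$. The set $A\cup B$ contains all prerequisites of its members, and the added relations lead from this set to its complement. Hence they create no cycle.

Give the four runs the same durations. The times on $A\cup B$ are the same in all four. Let $\alpha$ and $\beta$ be the latest times in $A$ and $B$.

- If $\alpha\ge\beta$, making $y$ wait for $B$ changes nothing. Then $P$ and $P_y$ have identical times, and so do $P_z$ and $P_{yz}$.
- If $\alpha<\beta$, then $P$ and $P_z$ have identical times, and so do $P_y$ and $P_{yz}$.

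Either way, $P$ and $P_{yz}$ produce the same two cases as $P_y$ and $P_z$. Averaging over the durations proves the first claim.

A run that is not an interval order admits an exchange, which replaces it by $P_y+P_z-P_{yz}$. Each of these runs has more comparable pairs than $P$, so repeated replacement terminates. □

Suppose a run $Q$ has a schedule with the same pattern as a given schedule of $P$. We then identify their occurrences by position. This makes $Q$ a second order on the same labeled set, with the same schedule and the same triggers. In particular, every $Q$-prerequisite of $v$ is listed no later than the trigger of $v$. An occurrence with no trigger is minimal in $Q$.

**LEMMA 6.** *Every interval order $P$ has a schedule whose pattern occurs only in $P$ and in runs with fewer comparable pairs.*

**Proof.** Let $\emptyset=A_0\subset A_1\subset\dots\subset A_k$ be the prerequisite sets of $P$. List $A_1$, then $A_2\setminus A_1$, and so on, and finally the remaining occurrences. An occurrence with prerequisite set $A_j$ lies outside $A_j$, so it is listed after all of $A_j$. Thus the list is a schedule.

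In this schedule the prerequisites of each occurrence are all the entries up to and including its trigger. So any order with the same pattern is contained in that of $P$. □

**LEMMA 7.** *Let $P$ be nested. Let $Q$ be a nested order on the same labeled set, for which the canonical schedule of $P$ is a schedule with the same triggers. Then $Q=P$, or $Q$ has lower rank than $P$. If $P$ is disconnected, so is $Q$.*

**Proof.** We use induction on $|P|$. Size one is immediate.

*Case 1: $P$ has components $P_1,\dots,P_k$, with $k\ge2$.* The schedule is $\mathbf u_1\cdots\mathbf u_kx_1\cdots x_k$. Each $x_i$ is maximal in $P$, so the triggers of members of $P_i$ lie in $\mathbf u_i$. Consequently,

$$\text{all $Q$-prerequisites of members of $P_i$ lie in }\mathbf u_1\cdots\mathbf u_i. \tag{5}$$

In particular, every $x_i$ is maximal in $Q$.

Let $K_i$ be the $Q$-component of $x_i$. We claim that

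$$K_i\subseteq P_1\cup\dots\cup P_i. \tag{6}$$

This is clear if $K_i=\{x_i\}$. Otherwise $K_i$ is connected and nested, so $K_i=K';K''$ with both parts nonempty. Being maximal, $x_i$ lies in $K''$. Take any $v\in K_i\cap P_j$, and follow triggers from $v$ down to an occurrence $w$ that has none. Then $w\in K_i\cap P_j$, and $w$ is minimal in $Q$. So $w\in K'$, and $w$ precedes $x_i$ in $Q$. By (5), $j\le i$. This proves (6). Taking $i=1$ shows that $Q$ is disconnected.

Suppose $K_i\ne P_i$ for some $i$, and take the first such $i$. Then $P_1,\dots,P_{i-1}$ are $Q$-components that do not contain $x_i$, so (6) gives $K_i\subsetneq P_i$. Let $q_1\le q_2\le\cdots$ be the component sizes of $Q$. We have $q_j\le|P_j|$ for $j<i$, and

$$q_1+\dots+q_i<|P_1|+\dots+|P_i|.$$

So the size list of $Q$ is lexicographically smaller than that of $P$, and $Q$ has lower rank.

Suppose instead that $K_i=P_i$ for all $i$. Then the first two sorting keys agree. Each $Q|_{P_i}$ has the schedule $\mathbf u_ix_i$, with the same triggers as $P_i$. By induction, it equals $P_i$ or has lower rank. So either $Q=P$, or the third key of $Q$ is smaller.

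*Case 2: $P$ has blocks $P_1;\dots;P_k$, with $k\ge2$.* Each block is a consecutive segment of the schedule. Restrict either order to a block. An occurrence keeps its trigger if that trigger lies in the block, and otherwise it becomes minimal. So the inductive hypothesis applies to $P_i$ and $Q|_{P_i}$. In particular, $Q|_{P_i}$ is disconnected whenever $|P_i|\ge2$.

A cut of $Q$ is an initial segment of the schedule. It cannot divide a block $P_i$, since that would make $Q|_{P_i}$ connected. So every cut of $Q$ is a cut of $P$.

If $Q$ is disconnected, its first key is smaller. If it is connected and has fewer cuts, the first keys agree and its second key is smaller. Otherwise its blocks are the $Q|_{P_i}$. By induction, either $Q=P$ or its third key is smaller. □

We can now prove the results of Section 3.

**Proof of Theorem 1.** Conditions (i) and (ii) imply equality of the case laws by Lemma 5.

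For the converse, we first note a consequence of Lemma 4. Fix admissible densities, and let $Y$ be a signed combination of runs of size $n\ge1$ with $L(Y)=0$. The density (3), with $Y$ in place of $\pi$, vanishes almost everywhere. It is continuous on $\Delta_n$, so it vanishes throughout $\Delta_n$. Lemma 4, with $\mathcal F_i=\{f_{a_i}\}$, gives

$$\sum_PY(P)\,S(P;\mathbf a,p)=0\qquad\text{for every pattern }(\mathbf a,p). \tag{7}$$

If $Y$ is supported on interval orders, this forces $Y=0$. Otherwise, take $P$ in the support with the most comparable pairs. For the pattern given by Lemma 6, the sum in (7) has exactly one nonzero term, which is impossible.

Together with Lemma 5, this proves the existence and uniqueness of the normal form.

Now suppose the case laws agree. Lemmas 1 and 2 give (i). Hence $L(\pi_n-\pi'_n)=0$ for every $n$, and in particular $\pi_0=\pi'_0$. For $n\ge1$, use Lemma 5 to write $\pi_n-\pi'_n=E+Y$, where $E$ is a combination of exchanges and $Y$ is supported on interval orders. Then $L(Y)=0$, so $Y=0$. This is (ii). □

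**Proof of Theorem 2.** As above, the duration laws agree, and $Y=\pi_n-\pi'_n$ satisfies (7). Suppose $Y\ne0$, and take $P$ of lowest rank in its support. By Lemma 7, the sum in (7) for the pattern $\kappa_P$ equals $Y(P)\,S(P;\kappa_P)$. This is nonzero, a contradiction. □

**Proof of Theorem 3.** By Lemma 1, the lossless case laws agree. Fix a sequence of names $\mathbf a$. Let $\mathcal F_i$ be the finite set of densities of the roles named $a_i$ in either workflow. Each $\mathcal F_i$ is admissible.

Formula (3) now holds with an additional sum over the role sequences with names $\mathbf a$. Lemma 4 shows that the coefficient of every role sequence and every $p$ is the same in both workflows. This is (7) for runs labeled by roles. We conclude by Lemma 7, as in Theorem 2, taking the roles of the two workflows as the alphabet. □

**Proof of Theorem 4.** Cases form a Polish space: the disjoint union, over $n$, of the multisets of $n$ points of $\Sigma\times[0,\infty)$. For a fixed run, the times are continuous functions of the durations. It follows that case laws converge weakly whenever the run distributions converge in total variation and the duration laws converge weakly for the names used by the limit.

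Let $\mu$ be the true case law, $\mu_m$ the empirical distribution, and $\nu_j$ the case law of the $j$th listed workflow. Let $d$ be the Prokhorov metric. By the continuity just noted, $\inf_jd(\nu_j,\mu)=0$. Almost surely $d(\mu_m,\mu)\to0$ [5], and we work on this event. The fitted case law $\hat\mu_m$ satisfies

$$d(\hat\mu_m,\mu)\le2d(\mu_m,\mu)+\min_{j\le m}d(\nu_j,\mu)\to0.$$

In particular, the laws $\hat\mu_m$ are tight.

The number of records left by a run of size at least $n$ stochastically dominates a binomial variable with parameters $n$ and $\min_a\eta_a$. So the run sizes under $\hat\pi^m$ are tight. There are finitely many runs of each size. Hence every subsequence has a further subsequence along which $\hat\pi^m$ converges in total variation to a nested workflow $\pi'$.

Let $a$ be a name used by $\pi'$. Under $\hat\mu_m$, the probability of a record later than $x$ is at least

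$$\hat\pi^m(a\text{ occurs})\;\eta_a\;\hat F^m_a((x,\infty)).$$

The first factor has a positive limit, so the laws $\hat F_a^m$ are tight along the subsequence. Pass to weak limits $F'_a$.

By continuity, $(\pi',F')$ has case law $\mu$. Theorem 2 places no condition on $F'$, so $\pi'=\pi$ and $F'_a=F_a$ for the names in use. Every subsequence thus has a further subsequence with the required limit, which proves convergence. □

**Proof of Corollary 1.** Every observed multiset of names is contained in the multiset of a run. The multiset of each run is itself observed with positive probability. So the two collections have the same maximal members.

If a maximal multiset is observed, then no record was lost. The probability of losing none is the same for all runs with that multiset, and it does not depend on the times. So the conditional case law is the lossless law of $\pi$ conditioned on that multiset, and Theorem 2 applies to it. Since runs have bounded size, every name in use belongs to a maximal multiset. □

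**Proof of Corollary 2.** Let $\lambda>0$ be the arrival rate. Take continuous, compactly supported functions $h:\Sigma\times\mathbb R\to[0,1]$ and $h_0:\mathbb R\to[0,1]$. Put

$$g(s)=\mathbb E\prod\bigl(1-h(a,s+t)\bigr),$$

with the product over the records of one case. Then $g$ is continuous, and $1-g$ is integrable because the mean run size is finite.

In the merged stream, give each opening the factor $1-h_0$ and every other record the factor $1-h$. By the formula for Poisson cluster processes [4], the logarithm of the expected product is

$$\lambda\int\bigl((1-h_0(s))\,g(s)-1\bigr)\,ds.$$

Varying $h_0$ determines the continuous function $\lambda g$. Taking $h=0$ determines $\lambda$. So $g(0)$ is determined for every $h$, and these values determine the case law [4]. □

## B. AN ALGORITHMIC EXAMPLE

Suppose a workflow on one name chooses among the runs $R_1,R_2,R_3$ of Table 1, with unknown probabilities. Every lossless case spells $aaaa$, so the order of the records reveals nothing. Let the duration density be admissible and unknown.

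In Step 2 we have $k=1$ in Lemma 2. The duration law is the limiting law of the last timestamp among cases whose first three records are very early. Step 3 then yields the coefficients $c(p)$.

The component size lists of the three runs are $(1,3)$, $(2,2)$ and $(4)$, so their ranks increase in this order. Their canonical patterns are $0102$, $0012$ and $0023$. Table 1 gives

$$c(0102)=\pi(R_1),\qquad c(0012)=2\pi(R_2),\qquad c(0023)=\pi(R_1)+2\pi(R_3).$$

Step 4 solves this triangular system. In particular, it separates $R_1$ from the fair choice between $R_2$ and $R_3$, which Section 4 showed to be impossible with exponential durations.
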